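# Flux error control via primal-dual gaps for the Monge–Kantorovich problem in nonconvex polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual gap of the Monge–Kantorovich problem bounds the error in the transport cost. We determine what it says about the transport flux in a planar polygon with reentrant corners, where shortest paths branch and optimal fluxes need not be unique. For integrable data the optimal fluxes form a finite-dimensional polytope. For data of bounded variation and small gaps, the distance of an approximate flux to this polytope in the dual Lipschitz norm is controlled by the cube root of the gap. The square root suffices modulo an explicit finite-dimensional space of circulations, which is trivial for almost every polygon. An example with smooth data on a rectilinear polygon shows that neither exponent can be improved in general.

*Mathematics Subject Classification.* 49Q22, 65N15, 49K40.

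*Keywords and phrases.* Optimal transport, *a posteriori* error estimation, reentrant corners, nonuniqueness.

## 1. Introduction

### 1.1. Mass transfer around obstacles

Let $\Omega\subset\mathbb R^2$ be a bounded, nonconvex, polygonal Lipschitz domain, possibly with holes, and let $f\in L^1(\Omega)$ have mean zero. The Monge–Kantorovich problem asks for a maximizer of
$$K(\phi)=\int_\Omega f\phi\,\mathrm dx\qquad\text{subject to } |\nabla\phi|\le1 .$$
A measure $q\in\mathcal M(\overline\Omega;\mathbb R^2)$ is an *admissible flux* if $\langle q,\nabla u\rangle=\int_\Omega fu\,\mathrm dx$ for all $u\in C^1(\mathbb R^2)$. The dual problem minimizes the mass $D(q)=|q|(\overline\Omega)$ among admissible fluxes. Both problems have solutions and $\max K=\min D$, *cf.* [4]. We write $\mathcal P$ for the set of optimal fluxes and
$$\eta(q)=D(q)-\min D$$
for the excess of an admissible flux.

### 1.2. Primal-dual gap

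Bartels and Schön [3] compute finite element functions with $|\nabla\phi_h|\le1$ and $-\operatorname{div}p_h=f_h$, where $p_h$ has vanishing normal trace. Up to the weight of the data term, their error estimator is
$$\eta_h=\int_\Omega|p_h|-p_h\cdot\nabla\phi_h\,\mathrm dx+\|f-f_h\|_{L^1(\Omega)}. \tag{1.1}$$
Because the functionals are not uniformly convex, they use it to control the cost, and obtain only convergence of subsequences for the fluxes. Their setting includes nonconvex polygons, and one of their two experiments moves mass around a square hole. This suggests the following question. *If mass has to travel around corners, how far can a flux with a small gap be from an optimal one?*

### 1.3. Error estimation for the flux

We first show that $\mathcal P$ is a compact convex polytope. Any two of its elements differ by a member of a finite-dimensional space $Z$ of circulations along segments between reentrant corners, and $Z$ depends only on $\Omega$.

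Let $V$ be the total variation of the extension of $f$ by zero and $\|\cdot\|_*$ the dual Lipschitz norm. If $V<\infty$, we prove that
$$\min_{p\in\mathcal P}\|p_h-p\|_*\le C\big(V^{2/3}\eta_h^{1/3}+\eta_h\big), \tag{1.2}$$
and that for every $p\in\mathcal P$
$$\min_{z\in Z}\|p_h-p-z\|_*\le C\big(V^{1/2}\eta_h^{1/2}+\eta_h\big). \tag{1.3}$$
The constant depends only on $\Omega$. No assumption is made on the triangulation or on the regularity of solutions.

The exponent $1/3$ is attained for smooth data, and also for piecewise constant data with a unique optimal flux. The mechanism is simple. Paths that miss a corner by at most $\varepsilon$ carry mass of order $\varepsilon$, and they can be bent onto the corner at a total cost of order $\varepsilon^3$. From there they may follow a different route of equal length.

### 1.4. Related results and techniques

In convex domains the optimal flux for integrable data is unique, see Ambrosio [1] and Feldman and McCann [8]. For general domains, Bouchitté and Buttazzo [4] describe solutions in terms of geodesics. Cavalletti [6] constructs optimal maps in the presence of a convex obstacle. Weak convergence of finite element fluxes or densities, without a rate, is proved in [2, 12]. For the quadratic cost, quantitative stability of plans and error bounds in terms of objective gaps are studied in [9, 11, 13]. Those arguments use that the gradient of the potential determines the destination of a particle, which fails for the distance cost. We know of no earlier finite-dimensional description of $\mathcal P$, and of no estimate for the distance to $\mathcal P$, in domains with reentrant corners.

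Our proof integrates a test field along straight lines. This is a quantitative form of the mass balance on transport rays of Evans and Gangbo [7], and it uses the familiar one-sided second order bounds for the potential along rays. We also use Smirnov's decomposition [15], Shepard's inverse distance weights [14], and Hoffman's error bound [10]. The main difficulty is that the primitive of the test field has to be independent of the direction at every corner. This forces singularities on lines through two corners. We control them by an estimate for transport directions that improves when it is localized in the angle.

### 1.5. Outline

Section 2 fixes notation and reduces fluxes to superpositions of polygonal paths. The localized estimate is derived in Section 3. Section 4 contains the description of $\mathcal P$ and the error bounds, whose optimality is the subject of Section 5.

## 2. Preliminaries

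### 2.1. Fluxes and potentials

Constants $C$ depend only on $\Omega$ unless stated otherwise. A *test field* is a map $\xi:\mathbb R^2\to\mathbb R^2$ with $|\xi|\le1$ and Lipschitz constant at most one. We let $\|q\|_*$ be the supremum of $\langle q,\xi\rangle$ over all test fields. An oriented path $\gamma$ defines a measure $[\![\gamma]\!]$ by $\langle[\![\gamma]\!],\xi\rangle=\int_\gamma\xi\cdot\mathrm d\gamma$.

We assume $0\in\Omega$ and fix a maximizer $\phi$ of $K$ with $\phi(0)=0$, extended continuously to $\mathbb R^2$. Its increment along a path in $\overline\Omega$ is at most the length of the path.

### 2.2. Corners and circulations

Let $\mathcal C=\{c_1,\dots,c_N\}$ be the set of vertices with interior angle larger than $\pi$, and let $\Sigma$ be the union of all lines through two of them. A *cycle* is a closed polygonal line with vertices $c_{j_1},\dots,c_{j_n},c_{j_{n+1}}=c_{j_1}$, where $n\ge3$ and $j_1,\dots,j_n$ are distinct. It may leave $\overline\Omega$. It is *balanced* if
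$$\sum_{l=1}^n\pm|c_{j_{l+1}}-c_{j_l}|=0 \tag{2.1}$$
for some choice of signs. We define
$$\widehat Z=\operatorname{span}\{[\![\gamma]\!]:\gamma\text{ is a balanced cycle}\},\qquad Z=\{z\in\widehat Z:\operatorname{supp}z\subset\overline\Omega\}.$$

Choose $\sigma_0=\sigma_0(\Omega)>0$ such that every nonzero sum of the form (2.1) has modulus at least $N\sigma_0$. A pair of distinct corners is *tight* if
$$\big|\,|c_i-c_j|-|\phi(c_i)-\phi(c_j)|\,\big|<\sigma_0 .$$
The increments of $\phi$ along a cycle sum to zero. Hence every cycle consisting of tight pairs is balanced.

### 2.3. Decomposition into taut paths

For a path $\gamma:[0,1]\to\overline\Omega$ of constant speed we write $y=\gamma(0)$ and $x=\gamma(1)$, and denote its length by $L$. Its *slack*
$$s=L-\phi(x)+\phi(y)$$
is nonnegative and additive under concatenation. A path is *taut* if it is locally shortest in $\overline\Omega$. Taut paths are polygonal and bend only in $\mathcal C$. Their initial and terminal unit tangents are denoted by $v^-$ and $v^+$.

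A *path plan* is a finite Borel measure $\Pi$ on taut paths under which $x$ and $y$ are distributed according to the positive and negative parts $f^+$ and $f^-$ of $f$. Almost every path then has distinct endpoints in $\Omega\setminus\Sigma$.

**Lemma 2.1** (Straightening)**.** *For every admissible flux $q$ with excess $\eta$ there is a path plan $\Pi$ such that*
$$\int s\,\mathrm d\Pi\le\eta,\qquad\Big\|q-\int[\![\gamma]\!]\,\mathrm d\Pi\Big\|_*\le C\big(\|f\|_{L^1(\Omega)}^{1/2}\eta^{1/2}+\eta\big).$$

*Proof.* By Smirnov's theorem [15] we have $q=q_0+\int[\![\gamma]\!]\,\mathrm d\Pi'$. Here $q_0$ is divergence free, $\Pi'$ is a measure on rectifiable paths in $\overline\Omega$ with endpoint distributions $f^\pm$, and $D(q)=|q_0|(\overline\Omega)+\int L\,\mathrm d\Pi'$. Thus $\eta=|q_0|(\overline\Omega)+\int s\,\mathrm d\Pi'$.

With its length metric, $\overline\Omega$ is locally a disk or a sector, hence locally CAT(0). Its universal cover is CAT(0) by the Cartan–Hadamard theorem [5, Thm. II.4.1]. We lift $\gamma$, join the endpoints by a geodesic, and project it to a taut path $\widehat\gamma$. This path depends continuously on $\gamma$, and its length satisfies $L-s\le\widehat L\le L$. The CAT(0) inequality gives
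$$|\gamma(\tau)-\widehat\gamma(\tau)|^2\le(1-\tau)\tau^2L^2+\tau(1-\tau)^2L^2-\tau(1-\tau)\widehat L^2\le Ls .$$
An integration by parts shows that $\|[\![\gamma]\!]-[\![\widehat\gamma]\!]\|_*\le2L\|\gamma-\widehat\gamma\|_{L^\infty}$, and this norm is also at most $2L$. Since $L\le C+s$, it is bounded by $C(s^{1/2}+s)$. We let $\Pi$ be the image of $\Pi'$ under $\gamma\mapsto\widehat\gamma$ and apply the Cauchy–Schwarz inequality. □

We will use the following observation. Suppose that a segment $S\subset\overline\Omega$ has distance at least $2t$ from $\mathcal C$. The intersection of $\overline\Omega$ with the closed $t$-neighborhood of $S$ is locally convex. A closed, connected, locally convex set is convex by the Tietze–Nakajima theorem [16]. Applied to the component containing $S$, this gives
$$|\phi(x_1)-\phi(x_2)|\le|x_1-x_2| \tag{2.2}$$
whenever each of $x_1,x_2$ lies on $S$ or in a closed disk of radius $t$ that is centered on $S$ and contained in $\Omega$.

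### 2.4. Data of bounded variation

**Lemma 2.2** (Strips, cones, and short paths)**.** *Let $V<\infty$, $\nu\in S^1$, $c\in\mathbb R^2$, and $\rho>0$, and let $\Pi$ be a path plan. Then*
$$\int_{\{|(x-c)\cdot\nu|\le\rho\}}|f|\,\mathrm dx+\int_{\{|(x-c)\cdot\nu|\le\rho|x-c|\}}\frac{|f|}{|x-c|}\,\mathrm dx+\Pi\big(|x-y|\le\rho\big)\le C\rho V .$$
*In particular, $\|f\|_{L^1(\Omega)}\le CV$.*

*Proof.* If $f$ is smooth with compact support, the integral of $|f|$ over any line is at most $V/2$. Cartesian and polar coordinates give the first two bounds, which extend to general $f$ by mollification and Fatou's lemma.

For the third, tile the plane by squares $Q$ of side $\rho$. Let $Q'$ be the concentric square of side $3\rho$ and $f_{Q'}$ the mean of $f$ on it. By Poincaré's inequality,
$$\Pi(x\in Q,\ |x-y|\le\rho)\le\min_\pm\int_{Q'}f^\pm\,\mathrm dx\le\int_{Q'}|f-f_{Q'}|\,\mathrm dx\le C\rho\,|\nabla f|(Q').$$
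It remains to sum over $Q$. □

## 3. Stability of transport directions

In this section $V<\infty$, and $\Pi$ is a path plan with $\int s\,\mathrm d\Pi\le\eta$.

### 3.1. Truncated difference quotients

For $t>0$, $\nu\in S^1$, and $0<\alpha\le1$ we set
$$\partial^\pm_\nu\phi(x)=\pm\frac{\phi(x\pm t\nu)-\phi(x)}t,\qquad\beta_\alpha(b)=\max\{-\alpha,\min\{b,\alpha\}\}.$$
A taut path is *free* if its distance from $\mathcal C$ exceeds $2t$. It is then a segment, with direction $v=v^\pm$. For free paths we define
$$R_{\nu,\alpha}=|\beta_\alpha(\partial^+_\nu\phi(x))-\beta_\alpha(\partial^+_\nu\phi(y))|,$$
and for all other paths
$$R_{\nu,\alpha}=|\beta_\alpha(\partial^+_\nu\phi(x))-\beta_\alpha(v^+\cdot\nu)|+|\beta_\alpha(\partial^+_\nu\phi(y))-\beta_\alpha(v^-\cdot\nu)| .$$
The factor $\alpha$ in the next estimate is what leads to the optimal exponent.

**Lemma 3.1** (Localization in the angle)**.** *We have $\int R_{\nu,\alpha}\,\mathrm d\Pi\le C(\alpha tV+\eta/t)$.*

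*Proof.* We omit the subscripts and set $G=\beta(\partial^-\phi)-\beta(\partial^+\phi)$. Since $\partial^-\phi$ is a translate of $\partial^+\phi$,
$$\int G(x)-G(y)\,\mathrm d\Pi=\int_{\mathbb R^2}\big(f(x+t\nu)-f(x)\big)\beta(\partial^+\phi(x))\,\mathrm dx\le\alpha tV. \tag{3.1}$$
We compare $R$ with $G(x)-G(y)$ in three cases.

(i) Call a path exceptional if an endpoint lies within distance $5t$ of $\partial\Omega$ or of one of the lines $\{(x-c)\cdot\nu=0\}$, $c\in\mathcal C$. These paths have measure at most $CtV$ by Lemma 2.2, and they satisfy $R\le G(x)-G(y)+8\alpha$.

(ii) For a free path that is not exceptional, (2.2) gives $\phi(x\pm t\nu)-\phi(y\pm t\nu)\le\phi(x)-\phi(y)+s$. Equivalently,
$$\partial^+\phi(x)\le\partial^+\phi(y)+s/t,\qquad\partial^-\phi(x)\ge\partial^-\phi(y)-s/t .$$
As $\beta$ is nondecreasing and 1-Lipschitz,
$$R\le\beta(\partial^+\phi(y))-\beta(\partial^+\phi(x))+2s/t\le G(x)-G(y)+3s/t .$$

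(iii) Consider a path that is neither free nor exceptional. Let $x'$ be its last point at distance $2t$ from $\mathcal C$, say $|x'-c|=2t$ with $c\in\mathcal C$. Then $x=x'+\lambda v^+$ with $\frac12|x-c|\le\lambda\le\frac32|x-c|$, and $\phi(x')\le\phi(x)-\lambda+s$. With $b=v^+\cdot\nu$, (2.2) yields
$$\phi(x\pm t\nu)\le\phi(x')+|\lambda v^+\pm t\nu|\le\phi(x)+s\pm tb+\frac{t^2}{2\lambda}.$$
Hence
$$\partial^+\phi(x)\le b+\kappa,\qquad\partial^-\phi(x)\ge b-\kappa,\qquad\kappa=\frac st+\frac t{2\lambda}. \tag{3.2}$$
For $\kappa'=\beta(b+\kappa)-\beta(b-\kappa)$ it follows that
$$|\beta(b)-\beta(\partial^+\phi(x))|\le\beta(b)-\beta(\partial^+\phi(x))+2\kappa'\le G(x)+3\kappa'.$$
We have $\kappa'\le2s/t+t/\lambda$, and the term $t/\lambda$ can be dropped unless $|b|\le\alpha+t/(2\lambda)$. In that case
$$5t<|(x-c)\cdot\nu|\le\lambda\alpha+5t/2,$$
so that $|(x-c)\cdot\nu|\le3\alpha|x-c|$. Therefore $\kappa'\le2s/t+2t\,\omega(x)$, where
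$$\omega(x)=\sum_{c\in\mathcal C}\frac{\mathbf 1_{\{|(x-c)\cdot\nu|\le3\alpha|x-c|\}}}{|x-c|}.$$
The same argument for $-\phi$ and the reversed path treats the endpoint $y$. We obtain
$$R\le G(x)-G(y)+12s/t+6t\big(\omega(x)+\omega(y)\big).$$
Lemma 2.2 shows that $\int|f|\omega\,\mathrm dx\le C\alpha V$. Integrating the three bounds and using (3.1) completes the proof. □

For a free path whose endpoints have distance more than $t$ from $\partial\Omega$, the derivation of (3.2) applies with $x'=y$, and symmetrically at $y$. It gives
$$\partial^+_\nu\phi(x)-\kappa\le v\cdot\nu\le\partial^+_\nu\phi(y)+\kappa,\qquad\kappa=\frac st+\frac t{2L}. \tag{3.3}$$

### 3.2. Functions concentrated near a line

For a bounded Borel function $\psi$ on $\overline\Omega\times S^1$ let
$$B_\Pi(\psi)=\int\psi(x,v^+)-\psi(y,v^-)\,\mathrm d\Pi .$$
Given $0<\alpha\le1/4$, we call $\psi$ an *$\alpha$-packet* if it has the following properties.

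(P1) We have $|\psi|\le1$ and $|\psi(x,e)-\psi(x,e')|\le|e-e'|/\alpha$.

(P2) For every segment in $\overline\Omega$ from $y$ to $x$, with length $L$, direction $v$, and slack $s$, and for every $e\in S^1$,
$$|\psi(x,v)-\psi(y,v)-\psi(x,e)+\psi(y,e)|\le(L|v-e|+s)/\alpha .$$

(P3) There are $\nu\in S^1$ and $b\in\mathbb R$ such that $\psi(x,e)=0$ unless $|e\cdot\nu|<\alpha$ and $|x\cdot\nu-b|<\alpha$.

**Proposition 3.2** (Packet estimate)**.** *If $\Pi$ and $\Pi_0$ are path plans whose integrated slacks are at most $\eta$, then every $\alpha$-packet satisfies*
$$|B_\Pi(\psi)-B_{\Pi_0}(\psi)|\le C\min\big\{\alpha V,\ (V\eta/\alpha)^{1/2}\big\}.$$

*Proof.* The first bound follows from (P3) and Lemma 2.2. It implies the second if $\eta\ge\alpha V$, so we assume $\eta<\alpha V$.

We use coordinates with respect to an orthonormal basis $\nu_1,\nu_2$ in which $\nu_2$ is the vector from (P3). For $0<t\le1$ let $E_i=\partial^+_{\nu_i}\phi$. Let $n(x)$ be the unit vector with second component $\beta_1(E_2(x))$ whose first component is nonnegative if $E_1(x)\ge0$ and nonpositive otherwise. We claim that
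$$\Delta=|\psi(x,v^+)-\psi(y,v^-)-\psi(x,n(x))+\psi(y,n(y))|$$
satisfies
$$\int\Delta\,\mathrm d\Pi\le C\Big(tV+\frac\eta{t\alpha}\Big). \tag{3.4}$$
The same bound then holds for $\Pi_0$. The integral of $\psi(x,n(x))-\psi(y,n(y))$ equals $\int f\,\psi(\cdot,n)\,\mathrm dx$ for both plans. The proposition thus follows with $t=(\eta/(\alpha V))^{1/2}$, or with $t\to0$ if $\eta=0$.

To prove (3.4), we discard all paths that have an endpoint within distance $t$ of $\partial\Omega$ or satisfy one of
$$|x-y|\le100t,\qquad s\ge t/200,\qquad R_{\nu_1,1}+R_{\nu_2,1}\ge1/100 .$$
By Lemmas 2.2 and 3.1 they have measure at most $C(tV+\eta/t)$, which suffices because $\Delta\le4$. For the remaining paths $|E_i|\le1$ at both endpoints. The definition of $R_{\nu_i,1}$, combined with (3.3) for free paths, shows that
$$|E_i(x)-v^+_i|\le1/50,\qquad|E_i(y)-v_i^-|\le1/50,\qquad i=1,2.$$
If $|v_2^+|>1/2$, then $\psi(x,v^+)=\psi(x,n(x))=0$. Otherwise the first components of $v^+$ and $n(x)$ have the same sign. The same alternative holds at $y$. For unit vectors $e,e'$ whose first components have the same sign, (P1) and (P3) imply
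$$|\psi(\cdot,e)-\psi(\cdot,e')|\le\frac2\alpha|\beta_\alpha(e_2)-\beta_\alpha(e_2')|. \tag{3.5}$$
Consequently $\Delta\le2R_{\nu_2,\alpha}/\alpha$ if the path is not free.

For a free path we may assume $|v_2|\le1/2$. By (3.3) there is a number $e_2$ between $E_2(x)$ and $E_2(y)$ with $|e_2-v_2|\le\kappa\le1/100$. We complete it to a unit vector $e$ with $e_1v_1>0$, so that $|e-v|\le2\kappa$. We compare $v$ with $e$ by (P2), and $e$ with $n(x)$ and $n(y)$ by (3.5). This gives
$$\Delta\le\frac{2R_{\nu_2,\alpha}+2L\kappa+s}\alpha\le\frac{2R_{\nu_2,\alpha}}\alpha+\frac{Cs}{t\alpha}+\frac t\alpha .$$
Moreover, $\Delta=0$ unless an endpoint lies in the strip from (P3). The term $t/\alpha$ is therefore integrated only over a set of measure at most $C\alpha V$. Lemma 3.1 now yields (3.4). □

## 4. Error estimates for the flux

### 4.1. Reduction to flows between corners

Let $\mathcal E$ be the set of oriented segments in $\overline\Omega$ that join two distinct points of $\mathcal C$. The graph $(\mathcal C,\mathcal E)$ is connected, because shortest paths between corners consist of such edges. For an edge $a$ from $c_j$ to $c_i$, a vector $k\in\mathbb R^N$, and a test field $\xi$, we write
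$$\ell_a=|c_i-c_j|,\qquad\sigma_a=\ell_a-\phi(c_i)+\phi(c_j),\qquad k(a)=k_i-k_j,\qquad w_a=\langle[\![a]\!],\xi\rangle .$$

Fix $p_0\in\mathcal P$ and an admissible flux $q$ with excess $\eta$. Let $\Pi_0$ and $\Pi$ be their path plans from Lemma 2.1. We cut each path at every visit to $\mathcal C$, and let $m^0_a$ and $m_a$ be the integrals of the number of pieces equal to $a$. Additivity of the slack gives
$$\sigma\cdot m^0=0,\qquad\sigma\cdot m\le\eta. \tag{4.1}$$

**Proposition 4.1** (Comparison)**.** *For a test field $\xi$ and $k\in\mathbb R^N$ set*
$$X=\langle q-p_0,\xi\rangle-\sum_{a\in\mathcal E}(m_a-m_a^0)\big(w_a-k(a)\big).$$
*The following statements hold with constants depending only on $\Omega$ and an upper bound for $|k|$.*

(i) *If $\eta=0$, then $X=0$.*

(ii) *If $V<\infty$, then $|X|\le C(V^{2/3}\eta^{1/3}+\eta)$.*

(iii) *If $V<\infty$ and, for every tight pair, $k_i-k_j$ equals the line integral of $\xi$ along the segment from $c_j$ to $c_i$, then $|X|\le C(V^{1/2}\eta^{1/2}+\eta)$.*

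*Proof.* *Step 1: a primitive along lines.* Let $I(y,x)$ be the line integral of $\xi$ along the segment from $y$ to $x$. It is Lipschitz on bounded sets and additive on collinear points. We consider $(x,r,e)\in\mathbb R^2\times\mathbb R\times S^1$ with $|x|,|r|\le C$, where the bound is large enough for all arguments used below.

We identify the oriented line through $x$ with direction $e$ with the point $(e,x\cdot e^\perp)$ of the cylinder $S^1\times\mathbb R$. The lines through two corners form a finite subset $\mathcal S$ of the cylinder. Let $\varrho(x,e)$ be the minimum of $1$ and the distance of $(e,x\cdot e^\perp)$ from $\mathcal S$. Define
$$\pi_j=x-(r-\phi(c_j))e,\qquad d_j=|\pi_j-c_j|,\qquad\Psi_j=k_j+I(\pi_j,x).$$
The line passes within distance $d_j$ of $c_j$, and $\pi_i-\pi_j=(\phi(c_i)-\phi(c_j))e$. For $i\ne j$ these facts imply, respectively,
$$d_i+d_j\ge\varrho/C,\qquad d_i+d_j\ge\big|\,|c_i-c_j|-|\phi(c_i)-\phi(c_j)|\,\big|. \tag{4.2}$$
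Where $\varrho>0$, at most one $d_j$ vanishes. On this set
$$\chi_j=\frac{\prod_{i\ne j}d_i}{\sum_l\prod_{i\ne l}d_i},\qquad\Psi=\sum_j\chi_j\Psi_j$$
are bounded and locally Lipschitz. The points $\pi_j$ do not change under $(x,r)\mapsto(x+\tau e,r+\tau)$, and $\chi_j=1$ if $d_j=0$. Hence, where $\varrho>0$,
$$\Psi(x+\tau e,r+\tau,e)-\Psi(x,r,e)=I(x,x+\tau e),\qquad\Psi(c_j,\phi(c_j),e)=k_j. \tag{4.3}$$
Differentiation with respect to $(x,r,e)$ gives, almost everywhere,
$$\nabla\Psi=\sum_j\chi_j\nabla\Psi_j+\sum_{i\ne j}\frac{\chi_i\chi_j}{d_i}(\Psi_j-\Psi_i)\nabla d_i .$$
Since $\chi_j\le d_i/(d_i+d_j)$, we find
$$|\nabla\Psi|\le C+C\sum_{i\ne j}\frac{|\Psi_i-\Psi_j|}{d_i+d_j}\le\frac C\varrho. \tag{4.4}$$
We set $\psi(x,e)=\Psi(x,\phi(x),e)$. Its values on $\{\varrho=0\}$ do not affect $B_\Pi(\psi)$, because $\varrho(x,e)=0$ implies $x\in\Sigma$.

*Step 2: integration along paths.* Apply (4.3) to the first and last piece of a taut path, or to the whole path if it avoids $\mathcal C$. For almost every path this gives
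$$\langle[\![\gamma]\!],\xi\rangle=\Psi(x,\phi(x)+s',v^+)-\Psi(y,\phi(y)-s'',v^-)+\sum_{a\subset\gamma}\big(w_a-k(a)\big)$$
with $0\le s',s''\le s$, where the sum runs over the pieces between corners.

If $\eta=0$, we conclude that $X=B_\Pi(\psi)-B_{\Pi_0}(\psi)$. In this case $\phi$ grows with unit slope along almost every path of either plan, and it is differentiable at the endpoints. Thus $v^+=\nabla\phi(x)$ and $v^-=\nabla\phi(y)$, so both terms equal $\int f\,\psi(\cdot,\nabla\phi)\,\mathrm dx$. This proves (i).

From now on $0<V<\infty$ and $\eta>0$, the case $f=0$ being trivial. Let $0<\varepsilon\le1$. Paths with an endpoint within distance $\varepsilon$ of $\Sigma$ have measure at most $C\varepsilon V$. For all others $\varrho\ge\varepsilon/C$ at both ends, so by (4.4) omitting $s'$ and $s''$ changes the formula by at most $Cs/\varepsilon$. With $\varepsilon=\min\{1,(\eta/V)^{1/2}\}$ and Lemma 2.1 we obtain
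$$|X|\le|B_\Pi(\psi)-B_{\Pi_0}(\psi)|+C\big(V^{1/2}\eta^{1/2}+\eta\big). \tag{4.5}$$

*Step 3: construction of packets.* Let $0\le\zeta\le1$ be a function on the cylinder, regarded as a function of $(x,e)$. Assume that it is supported in a ball of radius $\alpha/(2+\operatorname{diam}\Omega)$, and that $\zeta$ and $\zeta\Psi$ have Lipschitz constants at most $C/\alpha$. We claim that $\zeta\psi$ is a bounded multiple of an $\alpha$-packet.

Property (P1) is clear. If the ball has center $(e_0,b)$, then (P3) holds with $\nu=e_0^\perp$. For a segment as in (P2), the points $(x,\phi(x))$ and $(y+Le,\phi(y)+L)$ have distance at most $L|v-e|+s$. Since $\zeta$ is constant along lines, (4.3) gives
$$\big|(\zeta\psi)(x,e)-(\zeta\psi)(y,e)-\zeta(y,e)I(y,y+Le)\big|\le C(L|v-e|+s)/\alpha .$$
The function $e\mapsto\zeta(y,e)I(y,y+Le)$ has Lipschitz constant at most $CL/\alpha$. Using the last estimate for both $e$ and $v$ proves (P2).

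*Step 4: summation.* Take a Whitney partition of unity for the complement of $\mathcal S$ in the relevant bounded part of the cylinder. As $\mathcal S$ is finite, it can be chosen with at most $C$ functions for each scale $\alpha=2^{-l}$, $l\ge2$. Each of them has support and Lipschitz constant as in Step 3, and $\varrho\ge\alpha/C$ on its support. By (4.4), Step 3 applies to all of them. Dominated convergence and Proposition 3.2 give
$$|B_\Pi(\psi)-B_{\Pi_0}(\psi)|\le C\sum_{l\ge2}\min\big\{2^{-l}V,\ (2^lV\eta)^{1/2}\big\}\le CV^{2/3}\eta^{1/3},$$
where we split the sum at $2^{-l}=(\eta/V)^{1/3}$. Since $V^{1/2}\eta^{1/2}\le V^{2/3}\eta^{1/3}+\eta$, assertion (ii) follows from (4.5).

Under the assumption of (iii), every tight pair satisfies
$$|\Psi_i-\Psi_j|=|I(c_j,c_i)-I(\pi_j,\pi_i)|\le C(d_i+d_j).$$
For all other pairs $d_i+d_j\ge\sigma_0$ by (4.2). The first inequality in (4.4) thus gives $|\nabla\Psi|\le C$. The set $\{\varrho=0\}$ is a finite union of submanifolds of codimension two, so $\Psi$ extends across it with Lipschitz constant at most $C$. A finite partition of unity at the single scale $\alpha=1/4$ now suffices, and (iii) follows from Proposition 3.2 and (4.5). □

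### 4.2. A linear program on the corners

We define
$$F=\Big\{\mu\in[0,\infty)^{\mathcal E}:\sum_a(\mu_a-m_a^0)k(a)=0\text{ for all }k\in\mathbb R^N\Big\},\qquad M=\{\mu\in F:\ell\cdot\mu=\ell\cdot m^0\}.$$
The set $M$ is a compact convex polytope containing $m^0$. Choosing $k_j=\phi(c_j)$ and using (4.1) shows that
$$\ell\cdot(\mu-m^0)=\sigma\cdot\mu\ge0\qquad\text{for }\mu\in F. \tag{4.6}$$
For $\mu\in M$ the flux
$$p(\mu)=p_0+\sum_a(\mu_a-m_a^0)[\![a]\!]$$
is admissible. It arises from $p_0=\int[\![\gamma]\!]\,\mathrm d\Pi_0$ by replacing the pieces between corners, so its mass is at most $\int L\,\mathrm d\Pi_0-\ell\cdot m^0+\ell\cdot\mu=K(\phi)$. Hence $p(M)\subset\mathcal P$.

**Lemma 4.2** (Bounded multipliers)**.** *For every test field there are $\mu^*\in M$ and $k\in\mathbb R^N$ with $|k|\le C$ such that $w_a-k(a)\le C\sigma_a$ for all $a\in\mathcal E$, and $w_a=k(a)$ whenever $\mu_a^*>0$.*

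*Proof.* Hoffman's theorem [10] bounds the distance to the solution set of a solvable system of linear equations and inequalities by a multiple of the residual. The factor depends only on the matrix of the system. The matrix defining $M$ is determined by $\Omega$, so (4.6) gives $\operatorname{dist}(\mu,M)\le H\,\sigma\cdot\mu$ on $F$ with $H=H(\Omega)$.

Let $\mu^*$ maximize $w\cdot\mu$ on $M$ and set $\Lambda=H|\ell|$. Since $|w|\le|\ell|$, the vector $\mu^*$ also maximizes $(w-\Lambda\sigma)\cdot\mu$ on $F$. Linear programming duality provides $k$ with
$$w_a-\Lambda\sigma_a\le k(a),$$
and with equality if $\mu^*_a>0$. In the latter case $\sigma_a=0$ by (4.6). As $\sigma_a\le2\ell_a$, the inequalities for $a$ and its reverse imply $|k(a)|\le C$. We normalize $k_1=0$ and use that the graph is connected. □

### 4.3. Solution set and distance estimates

**Theorem 4.3** (Optimal and almost optimal fluxes)**.** *Let $\Omega\subset\mathbb R^2$ be a bounded, nonconvex, polygonal Lipschitz domain, let $f\in L^1(\Omega)$ have mean zero, and let $p_0\in\mathcal P$.*

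(i) *The set $\mathcal P$ equals the compact convex polytope $p(M)$ and is contained in $p_0+Z$.*

(ii) *If $V<\infty$, then every admissible flux $q$ satisfies*
$$\min_{p\in\mathcal P}\|q-p\|_*\le C\big(V^{2/3}\eta(q)^{1/3}+\eta(q)\big), \tag{4.7}$$
$$\min_{z\in Z}\|q-p_0-z\|_*\le C\big(V^{1/2}\eta(q)^{1/2}+\eta(q)\big), \tag{4.8}$$
*with a constant that depends only on $\Omega$.*

*Proof.* Given a test field, choose $\mu^*$ and $k$ by Lemma 4.2. The definition of $F$ and (4.1) show that
$$\langle q-p(\mu^*),\xi\rangle=X+\sum_a(m_a-\mu_a^*)\big(w_a-k(a)\big)\le X+C\eta .$$
The set $M$ is compact and convex, and the test fields form a convex set. By the minimax theorem,
$$\min_{\mu\in M}\|q-p(\mu)\|_*=\sup_\xi\min_{\mu\in M}\langle q-p(\mu),\xi\rangle .$$
Parts (i) and (ii) of Proposition 4.1 now give $\mathcal P\subset p(M)$ and (4.7), respectively.

Next, let $\xi$ be a test field that annihilates $\widehat Z$. Its integral over every cycle of tight pairs vanishes. Integrating along a spanning forest of the graph of tight pairs, we obtain $k$ with $|k|\le C$ as required in Proposition 4.1(iii). Edges whose endpoints are not tight satisfy $\sigma_a\ge\sigma_0$. Thus $|w_a-k(a)|\le C\sigma_a$ for all $a\in\mathcal E$, and (4.1) gives
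$$|\langle q-p_0,\xi\rangle|\le|X|+C\eta. \tag{4.9}$$
The right-hand side vanishes if $\eta=0$. It is at most $C(V^{1/2}\eta^{1/2}+\eta)$ if $V<\infty$.

Extend a basis $z_1,\dots,z_{n_0}$ of $Z$ to a basis $z_1,\dots,z_n$ of $\widehat Z$. The restrictions of $z_{n_0+1},\dots,z_n$ to $\mathbb R^2\setminus\overline\Omega$ are linearly independent. We can therefore fix smooth, compactly supported fields $\xi_l$ with $\langle z_i,\xi_l\rangle=\delta_{il}$ that vanish on $\overline\Omega$ for $l>n_0$. Then
$$z=\sum_l\langle q-p_0,\xi_l\rangle z_l\in Z .$$
For an arbitrary test field $\xi$, the field $\xi'=\xi-\sum_l\langle z_l,\xi\rangle\xi_l$ annihilates $\widehat Z$ and is a bounded multiple of a test field. It satisfies $\langle q-p_0-z,\xi\rangle=\langle q-p_0,\xi'\rangle$. Applying (4.9) to $\xi'$ proves both $\mathcal P\subset p_0+Z$ and (4.8). □

### 4.4. *A posteriori* estimate

**Corollary 4.4** (Gap estimate for the flux)**.** *Let $V<\infty$. Assume that $|\nabla\phi_h|\le1$ and that $p_h\in L^1(\Omega;\mathbb R^2)$ is an admissible flux for some $f_h\in L^1(\Omega)$ with mean zero. Then (1.2) and (1.3) hold with the estimator (1.1).*

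*Proof.* Let $r_h$ be an optimal flux for $f-f_h$. By duality,
$$\Big|\int_\Omega(f-f_h)\phi_h\,\mathrm dx\Big|\le|r_h|(\overline\Omega)\le C\|f-f_h\|_{L^1(\Omega)} .$$
The flux $q=p_h+r_h$ is admissible for $f$, and
$$\eta(q)\le D(q)-K(\phi_h)\le\int_\Omega|p_h|-p_h\cdot\nabla\phi_h\,\mathrm dx+2|r_h|(\overline\Omega)\le C\eta_h .$$
Since $\|r_h\|_*\le C\eta_h$, the assertion follows from Theorem 4.3. □

**Remark 4.5.**

(i) If $Z=\{0\}$, the optimal flux is unique and (1.3) controls the whole error. This is the case if $N\le2$. It is also the case for almost every position of the corners, because (2.1) comprises finitely many nontrivial real analytic equations.

(ii) For the square with a square hole in [3, Ex. 6.2], the space $Z$ is spanned by the circulation along the boundary of the hole. The square root estimate therefore holds for all test fields whose line integral around the hole vanishes.

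## 5. Optimality of the exponents

We place a square hole in front of a staircase.

**Example 5.1** (Two routes of equal length)**.** Let
$$\Omega=(-6,6)^2\setminus\Big([-1,1]^2\cup\big([-2,6]\times[-6,-2]\big)\cup\big([2,6]\times[-6,2]\big)\Big).$$
Among its reentrant corners are $P=(-2,-2)$, $Q=(2,2)$, and $T^\pm=\pm(-1,1)$. Let $U^-$ and $U^+$ be the open disks of radius $1/4$ around $(-3,-5)$ and $(5,5/2)$. The line through $P$ and $T^+$ bisects $U^-$, and we set
$$U_0=\{y\in U^-:y_2>3y_1+4\}.$$
We consider probability densities $f^\pm$ of one of two types.

(a) The functions $f^\pm\in C_c^\infty(U^\pm)$ satisfy $f^-(-3,-5)>0$.

(b) The functions $f^+$ and $f^-$ are the uniform densities on $U^+$ and $U_0$.

**Proposition 5.2** (Lower bounds)**.** *In Example 5.1 the set $\mathcal P$ is a nondegenerate segment in case* (a) *and a single point in case* (b)*. In both cases there are $c_0>0$ and admissible fluxes $q_\varepsilon,\widetilde q_\varepsilon$, whose excesses are positive and tend to zero as $\varepsilon\to0$, such that*
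$$\min_{p\in\mathcal P}\|q_\varepsilon-p\|_*\ge c_0\,\eta(q_\varepsilon)^{1/3},\qquad\min_{p\in\mathcal P,\,z\in Z}\|\widetilde q_\varepsilon-p-z\|_*\ge c_0\,\eta(\widetilde q_\varepsilon)^{1/2}.$$

*Proof.* Constants in this proof may depend on $f$.

*Step 1: shortest paths.* Every path from $y\in U^-$ to $x\in U^+$ contains a point $T_\tau=(-\tau,\tau)$ with $\tau\in[-2,-1]\cup[1,6]$. Let $\tau_y$ and $\tau_x$ be the parameters at which the lines $yP$ and $xQ$ meet the antidiagonal. If $P-y=(a,b)$, then $\tau_y=2(b-a)/(a+b)$. Thus $\tau_y>0$, and $\tau_y<1$ exactly for $y\in U_0$. If $x-Q=(a,b)$, then $a>3b>0$ and $\tau_x=2(a-b)/(a+b)>1$.

Fill the hole for a moment. The distance from $y$ to $T_\tau$ then equals $|y-P|+|P-T_\tau|$ for $\tau\le\tau_y$, and $|y-T_\tau|$ otherwise. It decreases strictly for $\tau<0$ and increases strictly for $\tau>0$. The same is true of the distance from $x$. Under the restriction $|\tau|\ge1$ their sum can therefore be minimal only at $T^\pm$, and the corresponding paths avoid the interior of the hole.

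Hence $yT^+Qx$ is the only shortest path if $y\in U_0$. For $y\in U^-\setminus U_0$ there are exactly two, namely $yPT^\pm Qx$.

*Step 2: optimal fluxes.* The length of these paths is a function of $y$ plus a function of $x$. All superpositions of shortest paths with endpoint distributions $f^\pm$ thus have the same total length. By Lemma 2.1, they give exactly the optimal fluxes. Let $p_0$ be the flux that sends all mass through $T^+$, and let $z_0$ be the circulation along $PT^-QT^+P$. Then
$$\mathcal P=\{p_0+\theta z_0:0\le\theta\le\theta_0\},\qquad\theta_0=\int_{U^-\setminus U_0}f^-\,\mathrm dy .$$
We have $\theta_0>0$ in case (a) and $\theta_0=0$ in case (b).

*Step 3: the cube root.* Start from $p_0+\theta_0z_0$. For all $y\in U_0$ within distance $\varepsilon$ of the line $PT^+$, replace $yT^+Qx$ by $yPT^-Qx$, and call the resulting flux $q_\varepsilon$. The rerouted mass satisfies $\varepsilon/C\le\theta_\varepsilon\le C\varepsilon$. If $e$ is the unit vector in the direction of $T^+-P$, each rerouted path becomes longer by
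$$|y-P|+|P-T^+|-|y-T^+|\le|P-y|-(P-y)\cdot e\le\varepsilon^2 .$$
Thus $\eta(q_\varepsilon)\le C\varepsilon^3$.

Fix a smooth field $\xi$, supported near the midpoint of $PT^-$, whose line integral along this segment is one. Then $\langle q_\varepsilon,\xi\rangle=\theta_0+\theta_\varepsilon$, whereas $\langle p,\xi\rangle\le\theta_0$ for all $p\in\mathcal P$. The distance of $q_\varepsilon$ from $\mathcal P$ is therefore at least $\varepsilon/C$.

*Step 4: the square root.* Obtain $\widetilde q_\varepsilon$ from $p_0$ by replacing the segment $T^+Q$ with two segments, whose common vertex is its midpoint displaced by $\varepsilon$ in the normal direction. Then $\eta(\widetilde q_\varepsilon)\le C\varepsilon^2$. The test field
$$\xi=\min\{1,\operatorname{dist}(\cdot,\Sigma)\}\,\frac{Q-T^+}{|Q-T^+|}$$
annihilates $Z$ and vanishes on $T^+Q$. Its tangential component on the new segments is nonnegative, and it is at least $\varepsilon/C$ on a part of length at least $1/C$. Hence $\langle\widetilde q_\varepsilon-p_0-z,\xi\rangle\ge\varepsilon/C$ for all $z\in Z$. Since $\mathcal P\subset p_0+Z$, this proves the second bound. □

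**Remark 5.3.**

(i) The lower bounds persist for integrable fluxes. Shift $T^-$ by $\delta(1,-1)$ and all other intermediate vertices of the paths by $\delta(-1,1)$, and average over $0<\delta<\varepsilon^3$. The paths stay in $\overline\Omega$, and no segment is parallel to the shift, so the averaged flux is absolutely continuous. Lengths and pairings with test fields change by $\mathcal O(\varepsilon^3)$.

(ii) The fluxes $\widetilde q_\varepsilon$ keep a fixed distance from $\mathcal P$ in the total variation norm. The use of a weak norm in Theorem 4.3 is therefore necessary.

(iii) Proposition 5.2 limits what can be deduced from the size of the gap alone. It does not exclude faster convergence for a particular sequence of finite element solutions.

## References

[1] L. Ambrosio, Lecture notes on optimal transport problems. In vol. 1812 of *Lecture Notes in Math.* Springer, Berlin (2003) 1–52.

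[2] J.W. Barrett and L. Prigozhin, A mixed formulation of the Monge–Kantorovich equations. *ESAIM: M2AN* **41** (2007) 1041–1060.

[3] S. Bartels and P. Schön, Adaptive approximation of the Monge–Kantorovich problem via primal-dual gap estimates. *ESAIM: M2AN* **51** (2017) 2237–2261.

[4] G. Bouchitté and G. Buttazzo, Characterization of optimal shapes and masses through Monge–Kantorovich equation. *J. Eur. Math. Soc.* **3** (2001) 139–168.

[5] M.R. Bridson and A. Haefliger, Metric spaces of non-positive curvature. Springer, Berlin (1999).

[6] F. Cavalletti, Optimal transport with branching distance costs and the obstacle problem. arXiv:1103.2797 (2011).

[7] L.C. Evans and W. Gangbo, Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc.* **137** (1999) no. 653.

[8] M. Feldman and R.J. McCann, Uniqueness and transport density in Monge's mass transportation problem. *Calc. Var. Partial Differ. Equ.* **15** (2002) 81–113.

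[9] W. Ford, Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574 (2026).

[10] A.J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** (1952) 263–265.

[11] W. Li and R.H. Nochetto, Quantitative stability and error estimates for optimal transport plans. arXiv:2004.05299 (2020).

[12] F. Piazzon, E. Facca and M. Putti, Computing the $L^1$ optimal transport density: a FEM approach. arXiv:2304.14047 (2023).

[13] Y. Ruan, Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577 (2026).

[14] D. Shepard, A two-dimensional interpolation function for irregularly-spaced data. In *Proc. 23rd ACM National Conference* (1968) 517–524.

[15] S.K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. *St. Petersburg Math. J.* **5** (1994) 841–867.

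[16] H. Tietze, Über Konvexheit im kleinen und im großen und über gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. *Math. Z.* **28** (1928) 697–707.
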